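# Irrelevant Features Can Help Hartigan's K-Means – Recovering K Equal Classes from One Random Start with Power Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

Irrelevant features are known to freeze Lloyd's algorithm. We prove that the same features can free Hartigan's method from the need for restarts. Consider $n$ items in any fixed number $K$ of tight classes of equal size, whose distinct means form an arbitrary fixed configuration scaled by $\Delta$. Add $m\le n^2$ standard Gaussian features, and suppose that $\Delta^2$ lies between $\sqrt{m/n}$ and $m/n$, with a polylogarithmic margin at each end. With high probability a random partition is then a fixed point of Lloyd's algorithm. Yet one run of Hartigan's method from that partition, with the Bregman divergence of $\|v\|^\alpha$ for any fixed $1\le\alpha<2$, misclassifies only $o(n)$ items. This includes the cosine criterion. Recovery is exact if the means have equal norms or $\alpha$ is close enough to 2, and the lower bound on $\Delta$ is optimal up to the polylogarithmic factor. Without the irrelevant features, there are configurations on which the success probability is $O(K^{-1/2})$.

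## 1 Introduction

In practice, $K$-means clustering is usually carried out by local search from a random start. Lloyd's algorithm sends every item to its nearest centroid. Hartigan's method moves one item at a time, to the cluster where it increases the cost least [Hartigan, 1975]. Every local minimum of the second method is a local minimum of the first [Telgarsky and Vattani, 2010]. Slonim, Aharoni and Crammer extended Hartigan's method to all Bregman divergences [Slonim *et al.*, 2013]. They also showed that with enough irrelevant features a random partition is a fixed point of Lloyd's algorithm, while in their experiments Hartigan's method still found the true classes.

For two Gaussian classes, [Lederman *et al.*, 2026] proved that Hartigan's method has no incorrect fixed points when the separation is large. With $n$ items in dimension $m$, their condition requires a squared separation of order at least $\sqrt{nm}$. The statistical limit in high dimension is about $\sqrt{m/n}$, and is attained by semidefinite programming [Chen and Yang, 2021].

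With three or more classes there is a further obstacle, which no separation removes: one cluster may hold two classes while two clusters share a third. Randomly initialized EM can fail in this way with high probability [Jin *et al.*, 2016]. Accordingly, guarantees from a random start mostly concern two classes [Lu and Zhou, 2016; Wu and Zhou, 2021], or use more centers than classes [Dasgupta and Schulman, 2000; Zhou *et al.*, 2025]. Explicit balance constraints help. They remove the spurious local minima of an averaged $K$-means objective [Luo and Mixon, 2025], and play a related role in Sinkhorn EM [Mena, 2026].

Here we show that irrelevant features can remove this obstacle by themselves. We take any fixed number of tight, equal classes in any fixed arrangement, and the divergence generated by $\|v\|^\alpha$ with $1\le\alpha<2$. In a range of Gaussian noise dimensions that reaches the statistical limit up to logarithms, a single run of the unmodified method recovers the classes with probability tending to one. It uses no seeding, projection, restart or size constraint. To our knowledge this is the first recovery guarantee for Hartigan's method from a random partition with $K\ge3$. We also show that the conclusion is false if the irrelevant features are deleted.

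The mechanism is as follows. For $\alpha<2$, the irrelevant features make crowded clusters more expensive to join, and they also randomize each choice. The first scan then resembles an auction of clusters to classes [Bertsekas, 1988], whose only stable outcomes are matchings. The main work is to show that the process cannot remain near an unstable outcome. For this we compare two coupled runs, adapting an idea used for saddle points of gradient descent [Jin *et al.*, 2017].

## 2 Lloyd's Algorithm and Hartigan's Method

For $1\le\alpha\le2$, the Bregman divergence of $\|v\|^\alpha$ is
$$d_\alpha(v,w)=\|v\|^\alpha+(\alpha-1)\|w\|^\alpha-\alpha\|w\|^{\alpha-2}\langle v,w\rangle .$$
If a partition $\mathcal C$ of $v_1,\dots,v_n$ has cluster sizes $n_c$ and centroids $\bar v_c$, its cost is
$$D(\mathcal C)=\frac1n\sum_c\sum_{i\in c}d_\alpha(v_i,\bar v_c)=\frac1n\sum_i\|v_i\|^\alpha-\frac1n\sum_c n_c\|\bar v_c\|^\alpha. \tag{1}$$
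The case $\alpha=2$ is Euclidean $K$-means. For $\alpha=1$ the generator is convex but not strictly so, and (1) is the cosine criterion of spherical $K$-means. Single-item moves for it were used in [Dhillon *et al.*, 2002].

A *random partition* gives the items independent uniform labels $a_i\in\{1,\dots,K\}$. A partition is a *Lloyd's local minimum* if each item is nearest to its own centroid.

Hartigan's method starts from a random partition and repeatedly scans the items in random order. In each *trial* it removes one item from its cluster and merges it into the cluster that minimizes $D$. An item that is alone in its cluster stays there. The method stops after a scan with no change. This is the procedure of [Slonim *et al.*, 2013].

## 3 Hartigan's Method with Irrelevant Features

Fix $K\ge2$ and vectors $\mu_1,\dots,\mu_K\in\mathbb R^{m_1}$, not all equal. Write
$$\nu=n/K,\qquad \ell=\log n,\qquad L=\ell^{C_0},$$
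where $C_0$ is a sufficiently large absolute constant. Each class contains $\nu$ items. An item $i$ of class $y_i$ is
$$v_i=(\Delta p_i,\ \xi_i),\qquad \|p_i-\mu_{y_i}\|\le 1/L .$$
The relevant parts $p_i$ are otherwise arbitrary and nonrandom. The irrelevant parts $\xi_i$ are independent $N(0,I_m)$ vectors. We let $n\to\infty$ under the conditions
$$L\sqrt{m/n}\ \le\ \Delta^2\ \le\ \frac{m}{nL},\qquad m\le n^2. \tag{2}$$

We first record the known freezing effect in this setting.

**Proposition 3.1** *Under (2), for every $\alpha\in[1,2]$, a random partition is a Lloyd's local minimum with probability tending to one.*

**Proof:** By Gaussian concentration, for all $i$ and $c$,
$$\langle v_i,n_c\bar v_c\rangle=m\mathbf 1_{\{a_i=c\}}+O(\ell\sqrt{nm}+n\Delta^2),\qquad \|\bar v_c\|^2=(1+o(1))\,m/\nu .$$
The error term is $o(m)$. Hence $d_\alpha(v_i,\bar v_c)=\|v_i\|^\alpha+(m/\nu)^{\alpha/2}(\alpha-1-\alpha\mathbf 1_{\{a_i=c\}}+o(1))$. ■

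Our main result is proved in Sections 4 and 5.

**Theorem 3.2** *Fix $\alpha\in[1,2)$ and assume (2). With probability tending to one, a single run of Hartigan's method has the following properties, up to relabeling the clusters.*

*(a) After the first scan, and also at termination, every cluster has $(1+o(1))\nu$ items, and all but $o(n)$ items $i$ lie in a cluster $c$ with $\mu_c=\mu_{y_i}$.*

*(b) The output is exactly the true partition if*
$$2\|\mu_y-\mu_c\|^2>(2-\alpha)\big(\|\mu_c\|^2-\|\mu_y\|^2\big)\quad\text{for all }y\ne c. \tag{3}$$

For distinct means of equal norm, (3) holds for every $\alpha$. For arbitrary distinct means, it holds when $\alpha$ is close enough to 2. Part (a) allows repeated means. It therefore covers unequal classes whose proportions are multiples of $1/K$, each of which is split into nearly pure clusters.

**Corollary 3.3** *Let the items be independent $N(\Delta\mu_{y_i},I_d)$ vectors, with the configuration embedded in $\mathbb R^d$ by any linear isometry. Suppose that $d\le n^2$ and*
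$$2L^3+L\sqrt{d/n}\le\Delta^2\le n/L .$$
*If $d<m_1+\lceil nL\Delta^2\rceil$, append standard Gaussian features up to that dimension. Then the conclusions of Theorem 3.2 hold.*

**Proof:** The method is rotation invariant, so we may place the means in the first $m_1$ coordinates and condition on those coordinates. With high probability $\|p_i-\mu_{y_i}\|\le\ell/\Delta\le1/L$ for all $i$. The number of other coordinates is $m=\max(d-m_1,\lceil nL\Delta^2\rceil)$, which satisfies (2). ■

For comparison, the minimax threshold for exact recovery of nearly equal Gaussian classes is a squared separation of $4\big(1+\sqrt{1+Kd/(n\log n)}\big)\log n$ [Chen and Yang, 2021]. The lower bound in Corollary 3.3 is within a polylogarithmic factor of it.

## 4 The Effect of a Single Trial

Define
$$\rho=\sqrt{\nu m},\qquad h=\frac{\Delta^2}{\rho},\qquad \beta=\frac{(2-\alpha)\rho}{4\nu^2}.$$
Then (2) gives
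$$nh\ge L,\qquad h/\beta=O(1/L),\qquad \beta=O(n^{-1/2}). \tag{4}$$
We say that trial $k$ of the first scan occurs at *time* $s=hk$. In a given trial, $i$ denotes the scanned item, $y$ its class, $a$ its initial label, and $\sigma$ the cluster it joins. The standard unit vectors are $e_c$, and $|\cdot|$ is the Euclidean norm in any fixed dimension.

**Conventions:** Constants in $O(\cdot)$, large constants $C$ and small constants $\kappa>0$ may depend on $K$, $\alpha$ and the means. The notation $\tilde O$ also hides a power of $\ell$ with an absolute exponent. A quantity is *small* if it is $\tilde O(L^{-\theta})$ for an absolute $\theta>0$. Finitely many such bounds occur, and $C_0$ is chosen so that each is $O(\ell^{-20})$.

An event is *overwhelming* if its failure probability is smaller than every power of $1/n$. We work on the intersection of the overwhelming events that arise, and stop martingales when a required bound fails. This is harmless under conditioning too. By Doob's maximal inequality, with overwhelming probability the conditional probability of failure stays below $n^{-10}$ at all trials.

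Let $J_{ij}=(\langle\xi_i,\xi_j\rangle-m\mathbf 1_{\{i=j\}})/\rho$. Standard Gaussian concentration [Vershynin, 2018] gives the overwhelming bounds
$$\|J\|_{\rm op}=O(1),\quad J_{ii}=O(\ell/\sqrt n),\quad (J\mathbf 1_Z)_i=O(\ell),\quad \mathbf 1_Z^\top J\mathbf 1_{Z'}=O(\ell\sqrt n). \tag{5}$$
The last two apply to sets $Z,Z'$ chosen independently of the noise. Also, with overwhelming probability, every window of $N$ trials in the first scan contains $N/K^2+O(\ell\sqrt N)$ items of each class and initial label.

**The score of a cluster:** Let $\bar p$ be the average of all the $p_j$, and $\bar p_c$ their average in cluster $c$. Put
$$t_c=\frac{n_c}{\nu},\qquad q_c=\frac{\mathbf 1_c^\top J\mathbf 1_c+hn_c^2|\bar p_c|^2}{\rho},\qquad \phi(t,q)=\frac{t^{1-\alpha}(t+q)^{\alpha/2}}{\alpha}.$$
Since $\|n_c\bar v_c\|^2=\rho^2(t_c+q_c)$, minimizing (1) is the same as maximizing
$$\mathcal G=\rho\sum_c\phi(t_c,q_c).$$
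The *score* $G_c$ is the increase in $\mathcal G$ when the removed item is merged into $c$. Thus $\sigma=\arg\max_cG_c$.

Let $\zeta_c=(J\mathbf 1_c)_i$ and $z_c=hn_c\,p_i\cdot\bar p_c+\zeta_c$. Merging $i$ into another cluster $c$ changes $t_c$ by $1/\nu$ and $q_c$ by $(2z_c+J_{ii}+h|p_i|^2)/\rho$. For $(t_c,q_c)$ near $(1,0)$ and $z_c=o(\rho)$, Taylor's theorem gives
$$G_c=\frac\rho\nu\,\phi_t(t_c,q_c)+2z_c\,\phi_q(t_c,q_c)+O\big(|J_{ii}|+\beta+z_c^2/\rho\big). \tag{6}$$
The same expansion holds for the item's own cluster, with all quantities evaluated before its removal.

We describe the state of the first scan by three objects. Put $x_j=p_j-\frac\alpha2\bar p$, with average $\bar x$, and define
$$W_c=h\Big(\sum_{j\in c}x_j-\nu\bar x\Big),\qquad \pi_c=\beta(n_c-\nu).$$
We call $\pi_c$ the *price* of $c$. A trial adds $hx_i(e_\sigma-e_a)^\top$ to the matrix $W$ with columns $W_c$, and adds $\beta(e_\sigma-e_a)$ to $\pi$. Initially $W=O(1)$ and $\pi=O(\ell)$.

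Next, split cluster $c$ into its unscanned part $U_c$ and its scanned part $V_c$. For $Z,Z'$ among $U_1,\dots,U_K,V_1,\dots,V_K$, let
$$A_{ZZ'}=\mathbf 1_Z^\top J\mathbf 1_{Z'}/n .$$
By (5), $A=O(1)$.

Finally, let $b_y=\mu_y-\frac{\alpha}{2K}\sum_c\mu_c$, so that $x_i=b_{y_i}+O(1/L)$. Let $B$ be the matrix with rows $b_y$, and put
$$H_{yc}=b_y\cdot W_c-\pi_c .$$

**Lemma 4.1** *If $W,\pi,\zeta=O(nh)$, then, up to a term that depends on neither $c$ nor the state,*
$$G_c=H_{yc}-\frac{\alpha|W_c|^2}{4\nu h}+\zeta_c+R_c+O(\ell/\sqrt n). \tag{7}$$
*For each item, $R_c$ is a function of $(W_c,\pi_c,\zeta_c,A)$ that vanishes at the origin and is affine in $\zeta_c$. It is $O(1)$-Lipschitz in $A$ and $O(1/L)$-Lipschitz in the other arguments.*

**Proof:** At $(1,0)$ we have $\phi_q=\frac12$, $\phi_{tt}=-\frac{2-\alpha}4$ and $\phi_{tq}=-\frac\alpha4$. In the stated range, $t_c-1$, $q_c$ and $z_c/(n\beta)$ are $O(1/L)$.

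Regard the main term of (6) as a function of $z_c$, $\pi_c$ and $o_c=\rho q_c/\nu$. Its partial derivatives are $1$, $-1$ and $-\alpha/4$, each up to $O(1/L)$. With $u_c=h(n_c\bar p_c-\nu\bar p)$,
$$z_c=h\nu\,p_i\cdot\bar p+p_i\cdot u_c+\zeta_c,\qquad o_c=h\nu|\bar p|^2+2\bar p\cdot u_c+\frac{|u_c|^2}{\nu h}+\frac{\mathbf 1_c^\top J\mathbf 1_c}{\nu}.$$
The last term is a fixed linear function of $A$. Now substitute $u_c=W_c+\frac{\alpha h}{2\beta}\pi_c\bar p$ and $p_i-\frac\alpha2\bar p=b_y+O(1/L)$. The error in (6) is $O(\ell/\sqrt n)$ by (4) and (5). ■

The price step $\beta$ is proportional to $2-\alpha$. This is where the Euclidean case differs.

**The law of the noise:** Let $\mathcal F_k$ record the initial labels, the first $k$ scanned items with their noise vectors, and the sums $\sum_{j\in U_c}\xi_j$. It determines the first $k$ decisions and the state $(W,\pi,A)$. Let $\hat\zeta=((J\mathbf 1_Z)_i)_Z\in\mathbb R^{2K}$, so that $\zeta_c=\hat\zeta_{U_c}+\hat\zeta_{V_c}$.

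**Lemma 4.2** *Given $\mathcal F_k$ and the identity of the next item,*
$$\hat\zeta=\frac n{|U_a|}A_{U_a,\cdot}+\Sigma^{1/2}g,\qquad \Sigma=\Big(1-\frac1{|U_a|}\Big)\Big(\frac{\operatorname{diag}(|Z|)}\nu+\frac n\rho A\Big), \tag{8}$$
*where $g$ is standard Gaussian in $\mathbb R^{2K}$.*

**Proof:** Given $\mathcal F_k$, the noise vectors in $U_a$ are independent Gaussians conditioned on their sum. Hence $\xi_i$ is Gaussian, with their average as its mean and with covariance $(1-1/|U_a|)I_m$. Take inner products with the $2K$ known sums $\sum_{j\in Z}\xi_j$. ■

If a trial changes $|Z|$ by $\tau_Z\in\{0,\pm1\}$, then it changes $A_{ZZ'}$ by
$$\big(\tau_Z\hat\zeta_{Z'}+\tau_{Z'}\hat\zeta_Z+\tau_Z\tau_{Z'}J_{ii}\big)/n. \tag{9}$$
With overwhelming probability $|g|\le\ell$ in every trial of the first scan. Therefore $\hat\zeta=O(\ell)$ up to trial $k_*=\lfloor n-n/\ell\rfloor$.

**A bound on the prices:** The following deterministic fact will be used twice.

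**Lemma 4.3** *Let $z\in\mathbb R^K$ start at $0$ and evolve by steps $\beta(e_{c'}-e_c)$. Suppose that a step occurs only when $z_{c'}-z_c\le\Lambda$, where $\Lambda\ge\beta$ is nondecreasing in time. Then $\max_c|z_c|\le2K\Lambda$ at all times.*

**Proof:** We claim that $z(S):=\sum_{c\in S}z_c\le2|S|(K-|S|)\Lambda$ for every set $S$. At a first violation, $c'\in S$ and $c\notin S$. Just before that step,
$$z_{c'}-z_c=2z(S)-z(S\setminus\{c'\})-z(S\cup\{c\})>4\Lambda-2\beta>\Lambda,$$
a contradiction. Apply the claim to singletons and their complements. ■

Take $z=\beta\sum(e_\sigma-e_y)$, summed over the trials so far. The window counts give $\pi=z+O(\ell)$. Since $G_\sigma\ge G_y$, Lemma 4.1 gives $z_\sigma-z_y\le C(s+\ell)+O(|\pi|/L)$. By Lemma 4.3 and induction,
$$|W|+|\pi|=O(s+\ell)\qquad\text{up to trial }k_*. \tag{10}$$
In particular, Lemma 4.1 applies throughout this period.

## 5 Theoretical Analysis

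We show that the method selects a matching of classes to clusters by time $T=\ell^6$, after a vanishing fraction of the first scan. We then show that this choice persists.

**The early trials follow a convex potential:** For $s\le T$ we have $k/n=\tilde O(1/L)$. By (5) and (9),
$$A=O\big(\ell\,(n^{-1/2}+k/n)\big).$$
Hence $\Sigma=\operatorname{diag}(I_K,0)+\tilde O(1/L)$.

Let $X$ be the vector on the right of (7), without its last error term. It is affine in $g$, so it is conditionally Gaussian. For $|g|\le\ell$,
$$X_c=H_{yc}+g_c+\tilde O(L^{-1/2}). \tag{11}$$
Moreover, the class and label of the next item are conditionally uniform, up to $\tilde O(1/L)$.

For $\pi$ with zero sum, define
$$\psi(z)=\mathbb E\max_{c\le K}(z_c+g_c)-\frac1K\sum_cz_c,\qquad f(W,\pi)=\frac1K\sum_y\psi(H_y),\qquad \Psi(W)=\min_\pi f(W,\pi).$$
The function $\psi$ is smooth and strictly convex modulo constant vectors, with bounded first and second derivatives. Also $\psi(z)\ge\max_c z_c-\frac1K\sum_cz_c$. So the minimizer $\pi^*(W)$ is unique, smooth in $W$, and $O(1+|W|)$.

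Let $P_{yc}(W,\pi)$ be the probability that $c$ maximizes $H_{yc}+g_c$, and put $P^*(W)=P(W,\pi^*(W))$. Optimality of $\pi^*$ says that $P^*$ is doubly stochastic, and
$$\nabla\Psi(W)=\frac1KB^\top\Big(P^*(W)-\frac1K\mathbf 1\mathbf 1^\top\Big). \tag{12}$$

**Lemma 5.1** *With overwhelming probability the following holds for $1\le s\le T$. The difference $P(W,\pi)-P^*(W)$ is small. There is a piecewise linear path $\bar W(s)$ such that $\bar W-W$ and $\bar W'-\nabla\Psi(\bar W)$ are small.*

**Proof:** Let $\chi=f(W,\pi)-\Psi(W)$. By (11), the conditional mean of a price increment is $\beta(-\nabla_\pi f+\tilde O(L^{-1/2}))$. The increment of $W$ is $O(\beta/L)$. Hence the increment of $\chi$ is at most
$$-\beta\big(|\nabla_\pi f|^2-\tilde O(L^{-1/2})\big)$$
plus a martingale difference of size $O(\beta)$. By Azuma's inequality, the partial sums of these differences are $O(\beta\ell\sqrt{T/h})=\tilde O(L^{-1/2})$.

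Convexity and (10) give $\chi\le CT|\nabla_\pi f|$. So whenever $\chi\ge L^{-1/5}$, its drift is at most $-\beta L^{-1/2}$ per trial, and thus at most $-\kappa\sqrt L$ per unit time. Initially $\chi=O(\ell)$. It follows that $\chi\le2L^{-1/5}$ on $[1,T]$.

Since $\psi$ is convex with Lipschitz gradient, $\chi\ge\kappa|P-P^*|^2$. This proves the first claim. For the second, let $\bar W$ start at $W(1)$ and accumulate the conditional mean increments of $W$. Then use (11), (12) and Azuma's inequality. ■

**Lemma 5.2** *The map $P^*$ is Lipschitz, and $\int_1^T\big|\frac d{ds}P^*(\bar W)\big|^2ds=O(1)$.*

**Proof:** Let dots denote derivatives in a direction $\dot W$, with $\pi=\pi^*(W)$. Then $\dot P^*_y=\nabla^2\psi(H_y)\dot H_y$, and $\dot P^*$ has zero column sums. Therefore
$$\nabla^2\Psi[\dot W,\dot W]=\tfrac1K\langle\dot P^*,B\dot W\rangle=\tfrac1K\langle\dot P^*,\dot H\rangle\ge\kappa|\dot P^*|^2 .$$
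By Cauchy–Schwarz, $\dot P^*=O(|\dot W|)$, and $\nabla^2\Psi$ is bounded. Along $\bar W$ we get
$$\frac d{ds}\tfrac12|\nabla\Psi|^2=\nabla^2\Psi[\nabla\Psi,\bar W']\ge\kappa\Big|\frac d{ds}P^*\Big|^2-\text{small}.$$
Integrate, and use that $\nabla\Psi$ is bounded. ■

**Fractional matchings are unstable:** Lemma 5.2 says that $P^*$ cannot keep moving. We now show that it must keep moving until it has essentially chosen a matching. We need an estimate on how a Gaussian choice responds to a shift.

**Lemma 5.3** *Let $X$ be Gaussian in $\mathbb R^K$ with covariance between $I/2$ and $2I$, and let $r_c=\Pr(\arg\max X=c)$. Let $d$ be a fixed vector with $|d|_\infty\le M\le1$. Let $w,w'$ be random vectors with $|w|_\infty,|w'|_\infty\le\theta M$, where $\theta\le1$. Put $\sigma=\arg\max(X+w)$ and $\sigma'=\arg\max(X+d+w')$. Then:*

*(i) $\Pr(\sigma\ne\sigma',\ c\in\{\sigma,\sigma'\})=O(M\sqrt{r_c})$.*

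*(ii) If $r_c,r_{c'}\ge\varepsilon/2$, then $\mathbb E[d_{\sigma'}-d_\sigma]\ge\kappa(\varepsilon)(d_c-d_{c'})^2-O(\theta M^2)$.*

**Proof:** The event in (i) implies $|Y|\le6M$, where $Y=X_c-\max_{j\ne c}X_j$. Given the other coordinates, $Y$ is Gaussian with variance in $[\frac12,2]$. Its density on $[-6,6]$ is at most a constant times the square root of the conditional probability that $Y>0$. Jensen's inequality gives (i).

For (ii), deleting $w$ and $w'$ changes a choice with probability $O(\theta M)$, and so changes the expectation by $O(\theta M^2)$. Without them, $d_{\sigma'}\ge d_\sigma$ always. Suppose $d_{c'}>d_c$. The means of $X_c$ and $X_{c'}$ are within $C(\varepsilon)$ of the largest mean. So with probability at least $\kappa(\varepsilon)(d_{c'}-d_c)$, both exceed all other coordinates by more than 2, and $0<X_c-X_{c'}<d_{c'}-d_c$. On this event $\sigma=c$ and $\sigma'=c'$. ■

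For a permutation $\omega$, let $\Pi_\omega$ have ones in the cells $(y,\omega(y))$. Call $\omega$ and $\omega'$ *equivalent* if $B^\top\Pi_\omega=B^\top\Pi_{\omega'}$, that is, if they give each cluster the same mean. By Birkhoff's theorem, every doubly stochastic matrix is a convex combination of permutation matrices. Call it *$\varepsilon_0$-settled* if, in some such combination, one equivalence class has weight at least $1-\varepsilon_0$.

Divide the time interval $[1,1+\ell^5]$ into *epochs* of duration $\ell^2$. Given $\eta>0$, call an epoch *calm* if $P^*(W)$ stays within $\eta$ of its value $P^0$ at the start of the epoch.

**Proposition 5.4** *For every $\varepsilon_0\in(0,1)$ there is $\eta>0$ such that the following holds with overwhelming probability at the start of each epoch. If $P^0$ is not $\varepsilon_0$-settled, then the conditional probability that the epoch is calm is at most $\frac12+o(1)$.*

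**Proof:** We construct two continuations of the current state. The first has the correct law, and the second has the correct law up to $o(1)$ in total variation. It then suffices to show that both are calm with probability $o(1)$.

*Step 1: heavy cells.* Choose constants $\varepsilon_0/K!=\varepsilon_1>\varepsilon_2>\dots>\varepsilon_{K!+2}$, each sufficiently smaller than its predecessor, as specified in Step 5. Then choose $\eta$ smaller still.

In a Birkhoff decomposition of $P^0$, some interval $[\varepsilon_{j+1},\varepsilon_j)$ contains no coefficient. Put $\varepsilon=\varepsilon_j$ and $\varepsilon'=K!\,\varepsilon_{j+1}$. Let $\Gamma$ be the set of cells used by permutations of weight at least $\varepsilon$. Since $P^0$ is not settled, two of these permutations, $\omega$ and $\omega'$, are inequivalent.

By Lemma 5.1 and (11), in a calm epoch the choice probabilities of $X$ are at least $\varepsilon/2$ on $\Gamma$ and at most $2\varepsilon'$ off $\Gamma$. Let $\mathcal Z$ be the space of matrices supported on $\Gamma$ with zero row and column sums, and let $\mathcal V=B^\top\mathcal Z$.

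*Step 2: the coupling.* The two runs use the same scan order and, except in the pushes below, the same $g$ in (8). Each run draws $\xi_i$ from its own conditional law given its $g$. Write $\sigma,\sigma'$ for their choices, and $\delta$ for the second run minus the first. A *disagreement* is a trial with $\sigma\ne\sigma'$.

A *round* consists of one *push* for each class $y$ with $\omega(y)\ne\omega'(y)$, in a fixed order. Suppose that the item has the awaited class $y$, and that $g_{\omega(y)}$ exceeds the rest of $g_1,\dots,g_K$ by a large constant $C(\varepsilon)$. Then, with probability $\lambda=\ell L^{1/4}/\sqrt n$, we push: the second run uses $g$ with coordinates $\omega(y)$ and $\omega'(y)$ exchanged. While both runs are calm, a push gives $\sigma=\omega(y)$ and $\sigma'=\omega'(y)$.

We stop pushing after $N=\lceil L^{1/8}/(h\sqrt n)\rceil$ rounds or $L^{-1/8}/h$ trials, whichever comes first. Each trial is a push with probability at least $\kappa(\varepsilon)\lambda$, so the rounds are completed with overwhelming probability.

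In each of these trials the density of the second run's $g$ changes by a factor within $1\pm\lambda$. By the chain rule, the relative entropy of the second run with respect to the correct law is at most
$$\lambda^2L^{-1/8}/h\le\ell^2L^{-5/8}=o(1).$$
Pinsker's inequality gives the claim about total variation. In particular, all earlier estimates hold for the second run with probability $1-o(1)$.

Put
$$M_0=hN\,|B^\top(\Pi_{\omega'}-\Pi_\omega)|\asymp L^{1/8}/\sqrt n .$$
The ratios of $\ell/\sqrt n$, $\beta$ and $h$ to $M_0$ are small. Let $M$ be the maximum of $M_0$ and all values of $|\delta W|$ so far. We follow the runs while both are calm and $M\le\kappa_0$, for a sufficiently small constant $\kappa_0$.

*Step 3: controlling prices and noise.* We prove by induction that
$$|\delta\pi|=O(M),\qquad |\delta A|\le L^{-1/2}M. \tag{13}$$

Since $s\ge1$, the bound (10) and the window counts give $|V_c|\ge k/(2K)$. Also $nA/\rho=o(k/n)$. So the least eigenvalue of $\Sigma$ is at least $\kappa/(nh)$ in both runs. By (8),
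$$\delta\Sigma=O\big((|\delta\pi|+|\delta A|)/(n\beta)\big).$$
On matrices with this eigenvalue bound the square root is $O(\sqrt{nh})$-Lipschitz. Hence $\delta(\Sigma^{1/2})=O(M/L)$.

In a trial without a push, $\delta\hat\zeta$ is therefore a small multiple of $M$. Lemma 4.1 then gives
$$\delta G_c=\delta H_{yc}+\text{small}\cdot M. \tag{14}$$
A disagreement in such a trial requires $\delta G_{\sigma'}\ge\delta G_\sigma$, and so $\delta\pi_{\sigma'}-\delta\pi_\sigma\le CM$. For large $n$, this $C$ does not depend on the constant in (13). The disagreement adds $\beta(e_{\sigma'}-e_\sigma)$ to $\delta\pi$. The pushes contribute only $O(\beta)$ in total, since each full round cancels. Lemma 4.3, applied to the contribution of the other trials, proves the first bound in (13).

By (14) and Lemma 5.3(i), a disagreement other than a push has conditional probability $O(M)$. With overwhelming probability, a count of such events is at all times at most twice the sum of their conditional probabilities, plus $\ell^2$. So there are $O(\ell^2M/h)$ disagreements, including pushes.

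By (9), each disagreement changes $\delta A$ by $O(\ell/n)$, and each other trial changes it by $O(M/n)$. Hence $\delta A=\tilde O(M/(nh))=\tilde O(M/L)$. This closes the induction.

*Step 4: the difference stays near $\mathcal V$.* Let $E=h\sum e_y(e_{\sigma'}-e_\sigma)^\top$, summed over the epoch so far. Then $\delta W=B^\top E+\text{small}\cdot M$. The row sums of $E$ vanish, and its column sums are $(h/\beta)\delta\pi=O(M/L)$.

Pushes use only cells of $\Gamma$. By Lemma 5.3(i), a disagreement that uses a cell outside $\Gamma$ has probability $O(\sqrt{\varepsilon'}M)$. The distance from $E$ to $\mathcal Z$ is at most a constant times the violation of the linear equations defining $\mathcal Z$. Therefore
$$\operatorname{dist}(\delta W,\mathcal V)\le C\sqrt{\varepsilon'}\int M\,ds+\text{small}\cdot M, \tag{15}$$
where the integral starts at the beginning of the epoch.

*Step 5: exponential growth.* Consider
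$$Q=|\delta W|^2-\frac h\beta|\delta\pi|^2=|\delta W|^2-O(M^2/L).$$
It changes only at disagreements, and then by
$$2h(\delta H_{y\sigma'}-\delta H_{y\sigma})+O\big(h(M/L+\beta)\big).$$

For $Z\in\mathcal Z$ we have $\langle B^\top Z,\delta W\rangle=\langle Z,\delta H\rangle$, since the prices cancel. As $Z$ has zero row sums, it follows that
$$|\operatorname{proj}_{\mathcal V}\delta W|\le C\max\{|\delta H_{yc}-\delta H_{yc'}|:(y,c),(y,c')\in\Gamma\}.$$
Each class is scanned next with probability at least $1/(2K)$. By (14) and Lemma 5.3(ii), once the pushes have ended, the drift of $Q$ per unit time is at least
$$\kappa_1|\operatorname{proj}_{\mathcal V}\delta W|^2-\text{small}\cdot M^2,\qquad \kappa_1=\kappa_1(\varepsilon)>0. \tag{16}$$

The increments of $Q$ are $O(hM)$, with conditional variance $O(h^2M^3)$. Consider a bounded time interval in which $M$ at most doubles. By Freedman's martingale version of Bernstein's inequality, the martingale part of $Q$ on this interval is $\tilde O(\sqrt{hM^3})=o(M^2)$, with overwhelming probability.

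The pushes last for time at most $L^{-1/8}$, so the other disagreements contribute $o(M)$ during them. At their end, both $|\delta W|$ and $M$ equal $(1+o(1))M_0$.

We claim that $M$ then keeps doubling, each doubling taking time at most $C_1=7/\kappa_1$. Suppose this has held so far, and that the current stage starts with $M=M'$ and $|\delta W|=(1+o(1))M'$. Until $M$ doubles or time $C_1$ passes, $\int M\,ds\le5C_1M'$. Choose $\varepsilon'$ so small in terms of $\varepsilon$ that the bound (15) is at most $M'/2$.

By (16), $|\delta W|\ge(1-o(1))M'$ throughout the stage. Hence $|\operatorname{proj}_{\mathcal V}\delta W|^2\ge M'^2/2$. By (16) again, $|\delta W|^2$ reaches $4M'^2$ within time $C_1$. This proves the claim.

After $O(\ell)$ doublings, well within the epoch, a stage starts with $M'\in[\kappa_0/8,\kappa_0/4]$. In that stage $\delta W$ changes by at least $\kappa_0/9$ in time at most $C_1$. But both runs are calm, so by Lemma 5.1 and (12) it changes by $O(\eta C_1)+o(1)$. For sufficiently small $\eta$ this is a contradiction. ■

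**A matching is selected:** Call $\omega$ *wrong* if it is not equivalent to the identity. Define the margin
$$\gamma(W)=\min_{\omega\text{ wrong}}\ \sum_yb_y\cdot(W_y-W_{\omega(y)}).$$
For any prices, the sum equals $\sum_y(H_{yy}-H_{y\omega(y)})$. It vanishes for permutations equivalent to the identity.

The function $\gamma$ is Lipschitz, positively homogeneous and superadditive. It is unchanged when one vector is added to all columns of $W$. Moreover,
$$\gamma_0:=\gamma(B^\top)=\min_{\omega\text{ wrong}}\tfrac12\sum_y|b_y-b_{\omega(y)}|^2>0 .$$

**Proposition 5.5** *With probability tending to one, after relabeling the clusters, $\gamma(W)\ge\gamma_0T/(4K)$ at time $T$.*

**Proof:** At the prices $\pi^*$, the expected value of $H_{yc}$ at the Gaussian choice is at least $H_{yy}-C$. So $\sum_{y,c}P^*_{yc}(H_{yy}-H_{yc})\le C$. If $\gamma(W)>0$, wrong permutations therefore have weight $O(1/\gamma(W))$ in $P^*$. By (12), there is a constant $\Lambda>0$ such that
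$$\gamma(W)\ge\Lambda\quad\Longrightarrow\quad\gamma(\nabla\Psi(W))\ge\gamma_0/(2K). \tag{17}$$

Conversely, suppose that $P^*$ is $\varepsilon_0$-settled, and relabel so that the dominant class contains the identity. Classes with equal means have equal rows in $P^*$, so $P^*_{yy}\ge(1-\varepsilon_0)/K$. Also $P^*_{yc}\le\varepsilon_0$ when $b_c\ne b_y$. Hence $H_{yy}-H_{yc}\ge-C$ for all $c$, and for $b_c\ne b_y$ this difference tends to infinity as $\varepsilon_0\to0$. Fix $\varepsilon_0$ so that being settled implies $\gamma(W)\ge\Lambda+1$.

An epoch that is not calm contributes at least $\eta^2/(4\ell^2)$ to the integral in Lemma 5.2. So only $O(\ell^2)$ of the roughly $\ell^3$ epochs are not calm. By Proposition 5.4, an epoch with an unsettled start fails to be calm with conditional probability at least $1/3$. Thus, with probability tending to one, some epoch starts at a settled matrix.

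From then on, (17), Lemma 5.1 and superadditivity show that $\gamma(\bar W)$ increases at rate at least $\gamma_0/(3K)$. This begins by time $1+\ell^5=o(T)$. ■

**The matching persists:** After time $T$ the margin dominates the noise, and a deterministic argument suffices. It uses the telescoping sum familiar from online gradient descent.

**Proposition 5.6** *With probability tending to one, the first scan puts all but $o(n)$ items into a cluster $c$ with $b_c=b_y$, and $n_c=\nu+O(nh/\beta)$ at trial $k_*$.*

**Proof:** The bound on the sizes is (10). Divide the trials between time $T$ and trial $k_*$ into blocks, where a block starting at time $s$ has $N=\lceil s/(\ell h)\rceil$ trials. An incomplete last block has $O(n/\ell)$ trials and can be ignored. We show inductively that $\gamma(W)\ge\gamma_0s/(4K)$ at the start of each block.

Fix a block, and let $W$ denote the value at its start. Define $z$ by
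$$z_c=\pi_c+\frac{\alpha|W_c|^2}{4\nu h}-\beta\sum(e_y-e_a)_c,$$
with the sum over the trials of the block so far. The last term is $O(\ell)$, so $z=O(s)$. Each trial adds $\beta(e_\sigma-e_y)$ to $z$. By (7) and $G_\sigma\ge G_y$,
$$b_y\cdot(W_y-W_\sigma)\le z_y-z_\sigma+O(s/\ell).$$
Summing the increments of $|z|^2$ over the block gives
$$\sum(z_y-z_\sigma)\le\frac{|z_{\rm start}|^2}{2\beta}+\beta N=O(Ns/\ell).$$

Count the trials of the block in each cell $(y,\sigma)$, and multiply the counts by $K/N$. By the window counts and (10), the resulting matrix is within $O(1/\ell)$ of a doubly stochastic matrix $\hat P$. The last two displays give
$$\sum_{y,c}\hat P_{yc}\,b_y\cdot(W_y-W_c)=O(s/\ell).$$
By the induction hypothesis, wrong permutations have weight $O(1/\ell)$ in $\hat P$. So only an $O(1/\ell)$ fraction of the block is misplaced.

Over the block, $W$ changes by $hN(B^\top/K+O(1/\ell))$, up to a vector common to all columns. Hence $\gamma$ increases by at least $hN\gamma_0/(2K)$, which closes the induction. Only $o(n)$ trials lie outside the blocks. ■

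**Proof of Theorem 3.2:** Proposition 5.6 proves (a) after the first scan. For later scans we use only that $\mathcal G$ never decreases.

By (5), every partition has $\mathbf 1_c^\top J\mathbf 1_c=O(n_c)$ and $q_c/t_c=O(h/\beta)$. Expanding $\phi$ in $q/t$ gives, uniformly over partitions,
$$\mathcal G=\frac\rho\alpha\sum_ct_c^{1-\alpha/2}+\frac{h\nu^2}2\sum_ct_c^{2-\alpha/2}|\bar p_c|^2+o(hn^2). \tag{18}$$
Since $\sum_ct_c=K$, strict concavity gives $\sum_ct_c^{1-\alpha/2}=K-\Theta\big(\sum_c(t_c-1)^2\big)$. At trial $k_*$ we have $\rho(t_c-1)^2=O(\rho h^2/\beta^2)=o(hn^2)$. So from that trial on,
$$\mathcal G\ge\frac{K\rho}\alpha+\frac{h\nu^2}2\sum_y|\mu_y|^2-o(hn^2).$$

Compare this with (18). Because $hn^2=o(\rho)$, we first obtain $t_c=1+o(1)$. We then obtain $\sum_c|\bar p_c|^2\ge\sum_y|\mu_y|^2-o(1)$. Therefore
$$\frac1\nu\sum_c\sum_{i\in c}|p_i-\bar p_c|^2=\sum_y|\mu_y|^2-\sum_ct_c|\bar p_c|^2+o(1)=o(1).$$
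Thus all but $o(n)$ items of each cluster have the same class mean. Together with the cluster sizes, this proves (a).

For (b), let $S$ be the set of misplaced items at termination, so $|S|=o(n)$. We have $\bar p_c=\mu_c+o(1)$, and $\zeta_c=O(\sqrt n)$ by (5). Hence (6) gives, for every item,
$$G_c=\frac\rho\nu\phi_t(t_c,0)+h\nu\Big(\mu_y\cdot\mu_c-\frac\alpha4|\mu_c|^2\Big)+O(|\zeta_c|)+o(nh).$$
Let $c_i$ be the final cluster of item $i$. Local optimality implies $\sum_{i\in S}(G_{y_i}-G_{c_i})\le0$. We estimate the three main contributions to this sum.

The first is $\frac\rho\nu\sum_c\phi_t(t_c,0)(\nu-n_c)$. It is nonnegative, because $\phi_t(\cdot,0)$ is decreasing and $\sum_c(\nu-n_c)=0$. The second is at least $\kappa nh|S|$, by (3).

For the third, write $\mathbf 1_c$ as the indicator of class $c$ plus a vector of norm at most $\sqrt{|S|}$. By (5) and Cauchy–Schwarz, $\sum_{i\in S}|(J\mathbf 1_c)_i|=O(\ell|S|)=o(nh|S|)$.

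The sum is therefore positive unless $S$ is empty. ■

## 6 Removing the Irrelevant Features

We now show that the irrelevant features are needed. The construction uses two distant groups of nearby classes, as in [Jin *et al.*, 2016].

**Theorem 6.1** *Let $K\ge4$ be even and $\alpha\in[1,2]$. There are distinct $\mu_1,\dots,\mu_K\in\mathbb R^2$ with the following property. If $m=0$ and $p_i=\mu_{y_i}$, then Hartigan's method misclassifies at least $n/K$ items with probability at least $1-(K-2)^{-1/2}-o(1)$.*

**Proof:** Take $\mu_y=(1,u_y)$. Half of the $u_y$ are distinct points of $[1,1+\delta]$, and the others are their negatives. Identify each item and centroid with its second coordinate.

The generator $(1+u^2)^{\alpha/2}$ has positive second derivative. Hence, up to a common scale, merging an item $u$ into a cluster of size $j\ge1$ with centroid $w$ costs $\Theta((u-w)^2)$. This cost also equals $d_\alpha(u,w)+O(1/j)$. For $u\ge1$, the function $d_\alpha(u,w)$ decreases in $w\le u$, at a rate bounded below for $w\le1/2$. It is $O(\delta^2)$ for $u\le w\le1+\delta$.

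Let $c_+$ and $c_-$ have the largest and smallest initial centroids, and call the other clusters *middle*. By the central limit theorem and Hoeffding's inequality, there are constants $\kappa,C$, independent of $\delta\le1$, such that the following hold with probability at least $1-0.2(K-2)^{-1/2}$:

- The initial centroids are at most $C/\sqrt n$ in absolute value, and at least $\kappa/\sqrt n$ apart.
- For every $k$, each pair of class and label occurs $k/K^2\pm Ck^{2/3}$ times among the first $k$ scanned items, and likewise among the last $k$.

Let $r$ be a large constant, independent of $\delta$. We claim that while at least $r$ items remain unscanned, positive items join $c_+$ and negative items join $c_-$. Assume this for the first $k$ trials.

If $k\le n/2$, each middle centroid has moved by $O(k^{2/3}/n)$. The centroid of $c_+$ has increased by at least $\kappa k/n-O(k^{2/3}/n)$, and that of $c_-$ has decreased similarly. So $c_+$ leads by at least $\kappa/(2\sqrt n)$, which outweighs the $O(1/n)$ corrections.

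If $k>n/2$, the centroid of $c_+$ is at least $1/2$. Each middle cluster has at least $(n-k)/(2K)$ items and centroid $O((n-k)^{-1/3})$. In both cases a positive item joins $c_+$. Negative items are symmetric, and the claim follows.

In the last $r$ trials, an item can join the extreme cluster of its sign at cost $O(\delta^2)+o(1)$. A middle cluster has at most $r$ items. If one of them has the opposite sign, joining costs at least $\kappa/r^2$, provided $\delta\le1/r$. Choose $\delta$ so small that an item is never placed in such a cluster.

After the first scan, each cluster therefore contains items of one sign only. The sign of a middle cluster is that of the last scanned item with its initial label. These signs never change, since staying costs $O(\delta^2)$ and joining a cluster of the opposite sign costs at least a constant.

The $K-2$ middle signs are asymptotically independent and fair. They are evenly split with probability at most $0.8(K-2)^{-1/2}+o(1)$. Otherwise one sign has fewer clusters than classes, and under any relabeling an entire class is misclassified. ■

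For $\alpha<2$, Theorem 3.2(a) applies to these same data once irrelevant features satisfying (2) are appended. The probability of making only $o(n)$ errors then rises from $O(K^{-1/2})$ to $1-o(1)$.

## 7 Discussion

The comparison in [Slonim *et al.*, 2013] presents irrelevant features as a nuisance that Hartigan's method tolerates better than Lloyd's. Combined with the Bregman extension from the same work, they can be an advantage. One ratio governs both effects. When $m/(n\Delta^2)$ is large, an item's influence on its own centroid outweighs the signal, and Lloyd's algorithm freezes. Up to a constant this ratio is $\beta/h$, the speed of the prices relative to the signal, which is what lets Hartigan's method match classes to clusters.

The result has clear limits. It is asymptotic, with $K$ and the configuration fixed, and we have not optimized the power of the logarithm. The prices favor equal clusters, so the class proportions must be multiples of $1/K$. Gaussian noise is used in Lemma 4.2. The bound $m\le n^2$ keeps a single price step below the scale of the random fluctuations. Finally, the prices vanish at $\alpha=2$, and we make no recovery claim for the Euclidean cost. Rare words appear to create similar prices under the KL divergence. Whether they give a corresponding guarantee for the sequential Information Bottleneck algorithm is left open.
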